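\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}_n}
\newcommand{\GG}{\mathbb{G}_N}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\widehat{\lambda}_n}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact regularity thresholds for $L^2$-type V- and U-statistics\\ with estimated parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the continuity assumption can be relaxed in the limit theorem of Cupari\'c, Milo\v sevi\'c and Obradovi\'c for integrated squares of V-statistics with estimated parameters. Suppose that the oscillation of the kernel over parameter balls of radius $d$ has mean $O(\omega(d))$ and $q$-th moment $o(1)$; their theorem has $\omega(d)=d$ and $q=4$. We find all moduli $\omega$ and exponents $q\ge1$ for which the theorem holds for every square integrable kernel with a differentiable mean, first for asymptotically linear estimators and then for exact sample means. The two answers differ. For $q=2$ the thresholds are $\omega(d)=d$ and $\omega(d)=\sqrt d$. For $q=4$ and $\omega(d)=(\log\frac1d)^{-3/2}(\log\log\frac1d)^{-\kappa}$ they are $\kappa>5/2$ and $\kappa\ge1$. For $q<2$ no modulus suffices. For $q\ge2$ the same thresholds hold for U-statistics.
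\end{abstract}

{\small\textbf{keywords:} degenerate V-statistics, nuisance parameter, chaining, entropy of sums, lacunary series}

\textbf{MSC(2010):} 62E20, 62G20, 60F05

\section{Introduction}

Many goodness-of-fit statistics are degenerate V- or U-statistics whose kernel contains an unknown parameter. To find the limit law after an estimator has been substituted, one needs the kernel to depend on the parameter with some regularity. This paper asks how much.

For non-degenerate U-statistics, Sukhatme \cite{suk} and Randles \cite{ran} showed that differentiability of the kernel can be replaced by a Lipschitz bound on its mean oscillation. De Wet and Randles \cite{dwr} carried this over to the integrated square of a sample mean, and Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{cmo} to the integrated square of a V-statistic of any order (for U-statistics see also \cite{arc}). The continuity assumption of \cite{cmo} has two parts: the oscillation over a parameter ball of radius $d$ has mean $O(d)$, and its fourth moment tends to zero. The later papers \cite{dgo,brb} treat other classes of statistics, with kernels differentiable in the parameter. For empirical processes, van der Vaart and Wellner \cite{vw} give sufficient conditions of both Lipschitz and entropy type. They remark that their entropy conditions appear close to optimal unless more is known about the estimator or the functions involved.

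Here we replace $d$ by a modulus $\omega(d)$ and the fourth moment by the $q$-th, and we find exactly when the theorem of \cite{cmo} remains true for all kernels satisfying the resulting conditions. The answer depends on whether the estimator is a sample mean or is only within $o_p(n^{-1/2})$ of one. The table shows some cases of Theorems \ref{suff} and \ref{nec}.
\begin{center}
\begin{tabular}{l|c|c}
 & asymptotically linear estimators & sample means\\ \hline
$1\le q<2$ & no $\omega$ & no $\omega$\\
$q=2$ & $\omega(d)=O(d)$ & $\omega(d)=O(\sqrt d)$\\
$q=4$, $\omega(d)=(\log\frac1d)^{-\beta}$ & $\beta>3/2$ & $\beta>3/2$\\
$q=4$, $\omega(d)=(\log\frac1d)^{-3/2}(\log\log\frac1d)^{-\kappa}$ & $\kappa>5/2$ & $\kappa\ge1$
\end{tabular}
\end{center}
When $q\ge2$ and the threshold is crossed, we construct a kernel, analytic in the parameter and with mean identically zero, for which the normalized statistic is not bounded in probability. The observations in these examples are discrete. For $q\ge2$ the results carry over to U-statistics.

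Two parts of the table are within reach of known methods. The sufficiency of $\omega(d)=O(d)$ for $q=2$ follows from the covering argument of \cite{suk,ran} and \cite[Theorem 2.3]{vw}. Also, for a real-valued kernel of order 1, H\"older's inequality and the bracketing theorem (\cite{oss}, \cite[Theorem 2.2]{vw}) give the sufficiency of $\beta>3/2$ in the third row and of $\kappa>3$ in the fourth. The contribution of this paper is the pair of exact criteria and the matching examples. The main new tool is a Bernstein-type inequality at a rounded sample mean, which gains a logarithmic factor over the union bound (Lemma \ref{max}). Its proof combines the entropy method for random walks \cite[Section 2]{bdky} with Stam's projection argument \cite{sta} and Mineka's splitting \cite{min}. Information bounds are used within a chaining argument in \cite{aav}. Our examples for $q\ge2$ are weighted empirical characteristic functions with lacunary frequencies; logarithmic conditions for empirical characteristic functions appear in \cite{mar}.

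Let $X_1,X_2,\ldots$ be i.i.d.\ random variables with distribution $F$, and let $\lambda\in\R^p$ be the true value of the parameter. Let $M$ be a finite measure on $\R$, normalized to have mass 1, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $\mathcal H=L^2(M)$. Let $g(x_1,\ldots,x_m,t;\gamma)$ be symmetric in its first $m$ arguments, and write $g_\gamma(x_1,\ldots,x_m)$ for it as a function of $t$. Put $\X=(X_1,\ldots,X_m)$ and, for a tuple $\bi=(i_1,\ldots,i_m)$ with repetitions allowed, $X_\bi=(X_{i_1},\ldots,X_{i_m})$. The statistic studied in \cite{cmo} is $V_n(\hl)$, where $\hl$ estimates $\lambda$ and
\[
V_n(\gamma)=\Big\|\frac1{n^m}\sum_{\bi\in\{1,\ldots,n\}^m}g_\gamma(X_\bi)\Big\|^2
=\frac1{n^{2m}}\sum_{\bi,\bj}\langle g_\gamma(X_\bi),g_\gamma(X_\bj)\rangle .
\]

\section{Main results}

A \emph{modulus} is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(d)/d$ is non-increasing. The oscillation of $g$ is
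\[
\Delta_{\gamma,d}(x_1,\ldots,x_m,t)=\sup_{|\gamma'-\gamma|\le d}|g(x_1,\ldots,x_m,t;\gamma')-g(x_1,\ldots,x_m,t;\gamma)|.
\]
We assume that $g$ and $\Delta$ are jointly measurable in all their arguments. The following conditions concern the true distribution only. The first two are assumed in \cite{cmo}.

\begin{condition}\label{c1}
For every $\bi$, $E\|g_\lambda(X_\bi)\|^2<\infty$. The mean $\mu(\gamma)=Eg_\gamma(\X)$ satisfies $\mu(\lambda)=0$ and $\|\mu(\gamma)-\dot\mu^T(\gamma-\lambda)\|=o(|\gamma-\lambda|)$ as $\gamma\to\lambda$, for some $\dot\mu\in\mathcal H^p$.
\end{condition}

\begin{condition}\label{c2}
For some $\alpha$ with $E\alpha(X_1)=0$ and $E|\alpha(X_1)|^2<\infty$,
\[
\hl=\lambda+\frac1n\sum_{i=1}^n\alpha(X_i)+o_p(n^{-1/2}).
\]
We call the estimator \emph{linear} if the remainder is identically zero.
\end{condition}

\begin{condition}\label{c3}
For a given modulus $\omega$ and a given $q\ge1$:
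\begin{enumerate}
\item[(a)] $\|E\Delta_{\gamma,d}(\X)\|\le C\omega(d)$ for some $C$, all $\gamma$ near $\lambda$ and all small $d$;
\item[(b)] $\int E\big[\Delta_{\lambda,d}(X_\bi,t)^q\big]\,dM(t)\to0$ as $d\to0$, for every $\bi$.
\end{enumerate}
\end{condition}

Condition 3 of \cite{cmo} is the case $\omega(d)=d$, $q=4$, with both parts required for every $\bi$ and uniformly in the centre of the ball. Our counterexamples will have this extra uniformity as well.

As in \cite{dwr,cmo}, we compare $V_n(\hl)$ with
\[
V_n^*(\lambda)=\Big\|\frac1{n^m}\sum_\bi g_\lambda(X_\bi)+\dot\mu^T\frac1n\sum_{i=1}^n\alpha(X_i)\Big\|^2 .
\]
Put $g^{(1)}(x)=Eg_\lambda(x,X_2,\ldots,X_m)$. Let $\{\upsilon_k\}$ and $\{\upsilon_k^*\}$ be the eigenvalues of the covariance operators of $mg^{(1)}(X_1)$ and $mg^{(1)}(X_1)+\dot\mu^T\alpha(X_1)$. They are $\binom{2m}{2}$ times the eigenvalues so denoted in \cite{cmo}. Let $\{Z_k\}$ be independent standard normal variables.

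For $q>2$ define
\[
\theta=\frac{q-1}{q-2},\qquad \tau=\frac{q-2}{2q-3},\qquad d_k=2^{-2^k},\qquad \omega_k=\omega(d_k),\qquad c_k=2^{\theta k}\omega_k .
\]
The two criteria are
\begin{align}
&q=2\text{ and }\omega(d)=O(d),&&\text{or}\quad q>2\text{ and }\ \sup_{K\ge2}\ \sum_{\log_2K\le k\le K}c_k^\tau<\infty;\tag{I}\label{I}\\
&q=2\text{ and }\omega(d)=O(\sqrt d),&&\text{or}\quad q>2\text{ and }\ \sup_{K\ge2}\ \sum_{k=1}^K\frac{c_k^\tau}{(K-k+1)^{1-\tau}}<\infty.\tag{II}\label{II}
\end{align}
For example, let $q>2$ and $\omega(d)=(\log\frac1d)^{-\beta}(\log\log\frac1d)^{-\kappa}$ near zero. Then $c_k\asymp2^{(\theta-\beta)k}k^{-\kappa}$, so both criteria hold if $\beta>\theta$ and both fail if $\beta<\theta$. If $\beta=\theta$, then \eqref{I} means $\kappa>1/\tau$. The sum in \eqref{II} is then of order $K^{\tau(1-\kappa)}$ for $\kappa<1/\tau$, so \eqref{II} means $\kappa\ge1$.

\begin{theorem}\label{suff}
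Let Conditions \ref{c1}--\ref{c3} hold. Assume either that \eqref{I} holds, or that \eqref{II} holds and $\hl$ is linear. Then
\begin{equation}\label{limit}
n\big(V_n(\hl)-V_n^*(\lambda)\big)\overset{P}{\to}0
\qquad\text{and}\qquad
nV_n(\hl)\overset{D}{\to}\sum_{k}\upsilon_k^*Z_k^2 .
\end{equation}
\end{theorem}

The proof needs some notation and three lemmas. From now on we take $\lambda=0$ in the proofs, and $C$ denotes constants that do not depend on $n$. A \emph{kernel} is a symmetric map $h:\R^m\to\mathcal H$. Cut the sample into $N=\lfloor n/m\rfloor$ disjoint blocks $\X_1,\ldots,\X_N$ of length $m$, leaving fewer than $m$ observations unused. With $\bar h=h-Eh(\X)$, put
\[
\UU h=\sqrt n\binom nm^{-1}\sum_{i_1<\cdots<i_m}\bar h(X_\bi),\qquad
\GG h=\frac1{\sqrt N}\sum_{i=1}^N\bar h(\X_i).
\]
A random index is always substituted after centring. By Hoeffding's representation \cite{hoe}, $\UU h$ is the average of $\sqrt{n/N}\,\GG h$ over all permutations of the sample. Therefore
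\begin{equation}\label{hoef}
E\max_\gamma\|\UU h_\gamma\|\le\sqrt{2m}\,E\max_\gamma\|\GG h_\gamma\|,\qquad
E\|\UU h_\Lambda\|\le\sqrt{2m}\,E\|\GG h_\Lambda\|.
\end{equation}
Here the maximum is over a finite set, and $\Lambda$ is any symmetric function of the sample, which may also depend on variables independent of the sample. We also use the elementary bound
\begin{equation}\label{bracket}
\|\UU h\|\le\|\UU h'\|+2\sqrt n\,\|Eh'(\X)\|\qquad\text{if }|h|\le h'\text{ pointwise.}
\end{equation}

\begin{lemma}\label{split}
Let $(\X_i,Y_i)$, $i\le N$, be i.i.d.\ with $Y_i\in\R^p$, and let $\xi,\xi'$ be i.i.d.\ vectors independent of them. Put
\[
l=\lfloor N/2\rfloor-1,\qquad W=Y_1+\cdots+Y_{l+1}+\xi,\qquad T=Y_1+\cdots+Y_N+\xi+\xi'.
\]
Let $F^m$ be the law of $\X_1$ and $F^m_w$ its conditional law given $W=w$. Let $h_s$, $s\in\R^p$, be kernels whose norms have a common square integrable bound, and suppose that $\|\int h_s\,d(F^m_w-F^m)\|\le\Psi(w)$ for all $s$. Then
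\[
E\|\GG h_T\|^2\le E\|\bar h_T(\X_1)\|^2+N\big(E\Psi(W)\big)^2 .
\]
\end{lemma}

\begin{proof}
By exchangeability, the left side equals $E\|\bar h_T(\X_1)\|^2+(N-1)E\langle\bar h_T(\X_1),\bar h_T(\X_{l+2})\rangle$. Let $W'=Y_{l+2}+\cdots+Y_{2l+2}+\xi'$. Given $W$, $W'$ and $T-W-W'$, the blocks $\X_1$ and $\X_{l+2}$ are independent with laws $F_W^m$ and $F^m_{W'}$. The conditional mean of the inner product is thus at most $\Psi(W)\Psi(W')$. Finally, $W$ and $W'$ are i.i.d.
\end{proof}

We write $\Ent$ for differential entropy.

\begin{lemma}\label{stam}
Let $Y,Y',Y_1,Y_2,\ldots$ be i.i.d.\ in $\R^p$ with a bounded density and a finite second moment. Let $\phi_a$ be the density of $S_a=Y_1+\cdots+Y_a$, and put
\[
D_a(y)=\int\Big(\sqrt{\phi_a(s-y)}-\sqrt{\phi_a(s)}\Big)^2ds,\qquad \Sigma(y)=\sum_{a=1}^lD_a(y).
\]
Then $E\Sigma(Y-Y')\le4(\Ent S_{l+1}-\Ent Y)$ and $D_l(y)\le\Sigma(y)/l$. Moreover, with an absolute constant $C$,
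\begin{equation}\label{gain}
D_l(y)\le\frac{C\,\Sigma(y)}{l\log L}\qquad\text{whenever }2\le L\le l\text{ and }\Sigma(y)\le l/L .
\end{equation}
\end{lemma}

\begin{proof}
The mean Kullback--Leibler divergence of $\phi_a(\cdot-Y)$ from $\phi_{a+1}$ is $\Ent S_{a+1}-\Ent S_a$. This divergence dominates the squared Hellinger distance. The triangle inequality gives $ED_a(Y-Y')\le4(\Ent S_{a+1}-\Ent S_a)$, and summing over $a$ proves the first claim (compare \cite[Theorem 8]{bdky}). Convolution does not increase the Hellinger distance, so $aD_a(y)\le\Sigma(y)$ for all $a\le l$. This gives the second claim.

Fix $y$. We next show that
\begin{equation}\label{decay}
lD_l(y)\le12\,aD_a(y)\qquad\text{if }a\le l\text{ and }D_a(y)\le\tfrac14 .
\end{equation}
Write $\phi=\phi_a$, let a superscript $y$ denote translation by $y$, and put $\bar\phi=(\phi+\phi^y)/2$ and $z=(\phi^y-\phi)/\bar\phi$. For $u,v\ge0$ we have
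\[
(\sqrt u-\sqrt v)^2\le\frac{(u-v)^2}{u+v}\le2(\sqrt u-\sqrt v)^2 .
\]
Hence $\int z\bar\phi=0$ and $\int z^2\bar\phi\le4D_a(y)$. Consider the density $\chi=\phi*\bar\phi^{*j}$, $j\ge0$. It satisfies $\chi^y-\chi=(z\bar\phi)*\bar\phi^{*j}$ and $(\chi^y+\chi)/2=\bar\phi^{*(j+1)}$. If $\eta_0,\ldots,\eta_j$ are independent with density $\bar\phi$, the ratio of these two functions at $s$ is
\[
E\Big(z(\eta_0)\,\Big|\,\sum_i\eta_i=s\Big)=E\Big(\frac1{j+1}\sum_iz(\eta_i)\,\Big|\,\sum_i\eta_i=s\Big).
\]
Its second moment under $\bar\phi^{*(j+1)}$ is at most $4D_a(y)/(j+1)$. So the squared Hellinger distance between $\chi$ and $\chi^y$ is at most $2D_a(y)/(j+1)$.

Since $D_a(y)\le1/4$, the function $\min(\phi,\phi^{-y})$ has integral at least $1/2$. Let $\psi$ be its normalization to a density. Then $\psi\le2\phi$ and $\psi^y\le2\phi$, whence $\phi*\phi\ge\frac12\psi*\bar\phi$. Let $r$ be the largest integer with $(2r+1)a\le l$. Then $\phi_l$ is a mixture of densities having $\phi*\bar\phi^{*j}$ as a convolution factor, where $j$ is binomial with parameters $r$ and $1/2$. The squared Hellinger distance is jointly convex, so
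\[
D_l(y)\le2D_a(y)\,E\frac1{j+1}\le\frac{4D_a(y)}{r+1}.
\]
Since $l<3(r+1)a$, this proves \eqref{decay}.

For $L\le25$, \eqref{gain} follows from $D_l(y)\le\Sigma(y)/l$. Let $L>25$ and $a_0=\lceil4l/L\rceil\le5l/L$. For $a_0\le a\le l$ we have $D_a(y)\le\Sigma(y)/a\le1/4$, so \eqref{decay} gives
\[
\Sigma(y)\ge\frac{lD_l(y)}{12}\sum_{a=a_0}^l\frac1a\ge\frac{lD_l(y)}{12}\log\frac L5\ge\frac{lD_l(y)\log L}{24}.\qedhere
\]
\end{proof}

Let $\zeta$ be uniform on $[0,1)^p$ and independent of the sample. Define the rounding $[\gamma]_k=\zeta+d_k\lfloor(\gamma-\zeta)/d_k\rfloor$, coordinatewise. The grids are nested, so $[[\gamma]_{k+1}]_k=[\gamma]_k$.

\begin{lemma}\label{max}
Let $n$ be large, $d_k\le n^{-1/4}$ and $\Lambda=[\hl]_k$. Let $h_\gamma$ be kernels, possibly depending on $\zeta$, that vanish for $|\gamma|>1$ and satisfy $\|h_\gamma\|\le A$ and $E\|h_\gamma(\X)\|^2\le\sigma^2$ for every $\gamma$ and $\zeta$. Then
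\[
E\|\UU h_\Lambda\|\le C\bigg(\sigma\sqrt{\frac{2^k}{\log_2L}}+A\,2^k\sqrt{\frac Ln}\bigg)
\]
holds with $L=2$ for every estimator, and with every $L\in[2,\sqrt n\,]$ for a linear estimator. The constant depends only on $m$, $p$ and $E|\alpha(X_1)|^2$.
\end{lemma}

\begin{proof}
Independent centred $\mathcal H$-valued variables with $\|\eta_i\|\le a$ and $\sum E\|\eta_i\|^2\le v$ satisfy Bernstein's inequality $P(\|\sum\eta_i\|\ge x)\le2\exp\{-x^2/(2v+2ax)\}$; see \cite{pin}. Given $\zeta$, the unit ball contains at most $(3/d_k)^p$ grid points. A union bound, integration in $x$ and \eqref{hoef} settle the case $L=2$.

Now let $\hl$ be linear. By \eqref{hoef} it suffices to bound $E\|\GG h_\Lambda\|$. Take independent vectors $\xi_i$ uniform on $[0,d_k/n]^p$, and let $Y_i$ be $\xi_i$ plus the sum of $\alpha$ over the block $\X_i$. Adding $n^{-1}\sum_{i\le N}\xi_i$ to $\hl$ changes $\Lambda$ with probability at most $p/n$, because $\zeta$ is uniform. It thus changes $E\|\GG h_\Lambda\|$ by at most $CA/\sqrt n$. We make this change, and condition on $\zeta$ and on the unused observations. Then $\Lambda$ is a function of $T=\sum_{i\le N}Y_i$. We index the kernels by the value $s$ of $T$ and apply Lemma \ref{split} with $\xi=\xi'=0$.

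We have $\Ent Y_1\ge p\log(d_k/n)$. Comparison with a normal law gives $\Ent S_{l+1}\le\frac p2\log(Cn)$. Since $\log_2n\le2^{k+2}$, Lemma \ref{stam} yields
\begin{equation}\label{budget}
E\Sigma(Y-Y')\le C2^k .
\end{equation}
Let $(\X,Y)$ be a copy of $(\X_1,Y_1)$, and let $Y'$ be an independent copy of $Y_1$. For fixed $w$ put
\[
r=\frac{\phi_l(w-Y)}{\phi_{l+1}(w)},\qquad r'=\frac{\phi_l(w-Y')}{\phi_{l+1}(w)},\qquad e=|\sqrt r-\sqrt{r'}|,\qquad \mathcal G=\{\Sigma(Y-Y')\le l/L\}.
\]
By Bayes' formula and $Er'=1$, we have $\int h_s\,d(F_w^m-F^m)=E[h_s(\X)(r-r')]$. On $\mathcal G$ we use $|r-r'|\le2e\sqrt{r'}+e^2$ and $E[\|h_s(\X)\|^2r']\le\sigma^2$. The Cauchy--Schwarz inequality shows that we may take
\[
\Psi(w)=2\sigma\big(Ee^2\one_{\mathcal G}\big)^{1/2}+A\,Ee^2+A\,E|r-r'|\one_{\mathcal G^c}.
\]
Write $D=D_l(Y-Y')$. Then $\int e^2\phi_{l+1}(w)\,dw\le D$ and $\int|r-r'|\phi_{l+1}(w)\,dw\le2\sqrt D$, so
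\[
E\Psi(W)\le2\sigma(ED\one_{\mathcal G})^{1/2}+A\,ED+2A\big(P(\mathcal G^c)\,ED\big)^{1/2}.
\]
Lemma \ref{stam}, \eqref{budget} and Markov's inequality give
\[
ED\one_{\mathcal G}\le\frac{C2^k}{n\log L},\qquad ED\le\frac{C2^k}n,\qquad P(\mathcal G^c)\le\frac{C2^kL}n .
\]
Hence $\sqrt N\,E\Psi(W)$ obeys the asserted bound.

For the diagonal term, $r\le2r'+2e^2$ gives $\int\|h_s\|^2dF^m_w\le2\sigma^2+2A^2Ee^2$ for every $s$. Conditioning on $W$ and $T-W$, we get $E\|\bar h_T(\X_1)\|^2\le C(\sigma^2+A^22^k/n)$. This is small enough, because $\log_2L\le2^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Put $f_\gamma=g_\gamma-g_0$. It is enough to prove that
\begin{equation}\label{goal}
\|\UU f_{\hl}\|\overset P\to0 .
\end{equation}
Indeed, only $O(n^{m-1})$ tuples $\bi$ have a repeated entry. For a small fixed $d$ we have $\|g_{\hl}\|\le\|g_0\|+\|\Delta_{0,d}\|$ with probability tending to one, and this bound is integrable at every $X_\bi$. Thus \eqref{goal}, Conditions \ref{c1} and \ref{c2}, and Hoeffding's decomposition of $\UU g_0$ give
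\begin{align*}
\frac{\sqrt n}{n^m}\sum_\bi g_{\hl}(X_\bi)&=\big(1+O(n^{-1})\big)\big(\UU g_0+\UU f_{\hl}+\sqrt n\,\mu(\hl)\big)+o_p(1)\\
&=\frac1{\sqrt n}\sum_{i=1}^n\big(mg^{(1)}(X_i)+\dot\mu^T\alpha(X_i)\big)+o_p(1).
\end{align*}
The vector whose squared norm is $nV_n^*(0)$ has the same expansion. The central limit theorem in $\mathcal H$ then yields \eqref{limit}.

\medskip\noindent\emph{The case $q>2$.} Each criterion implies that $(c_k)$ is bounded. Fix $R\ge1$ and let $n$ be large; the constants below do not depend on $R$. Define $k_0$, $K$ and $A$ by
\[
d_{k_0+1}<n^{-1/4}\le d_{k_0},\qquad 2^{K-1}<Rn^{1/(2\theta)}\le2^K,\qquad A=R^{-2}n^{1/(2q-2)}.
\]
Put $\ell_k=1$ under \eqref{I} and $\ell_k=K-k+1$ under \eqref{II}. Let $x_k=(2^k/\ell_k)^{1/2}$ and $b_k=c_k^\tau\ell_k^{\tau-1}$. For large $n$ we have $\log_2K-3\le k_0<K$. Hence
\begin{equation}\label{bk}
\sum_{k=k_0}^Kb_k\le C,\qquad b_k^{2q-3}=x_k^{2q-2}\omega_k^{q-2},\qquad x_{k+1}^2\ge2x_k^2\quad(k<K).
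\end{equation}
Let $\Delta^*=\Delta_{0,3d_{k_0}}$ and $\varepsilon=\int E[\Delta^*(\X,t)^q]\,dM(t)$, so that $\varepsilon\to0$ as $n\to\infty$. Let $\chi=\one\{\|\Delta^*\|\le A\}$, a function on $\R^m$. The event $\Omega_n=\{|\hl|\le d_{k_0}\}$ has probability tending to one, and
\begin{equation}\label{tail}
E\,\one_{\Omega_n}\|\UU((1-\chi)f_{\hl})\|\le2\sqrt n\,A^{1-q}E\|\Delta^*(\X)\|^q\le2R^{2q-2}\varepsilon .
\end{equation}
For $|\gamma|\le2d_{k_0}$ define
\[
h_\gamma^{k_0}=\chi f_\gamma,\qquad h_\gamma^k=\chi(f_\gamma-f_{[\gamma]_k})\quad(k_0<k<K),\qquad h^K_\gamma=\chi\Delta_{[\gamma]_K,\sqrt p\,d_K},
\]
and let these kernels vanish for other $\gamma$. Then $|h^k_\gamma|\le2\chi\Delta^*$ and $\int E|h_\gamma^k|\,dM\le C\omega_k$. Write $\Lambda_k=[\hl]_k$. Telescoping and \eqref{bracket} give, on $\Omega_n$,
\begin{equation}\label{chain}
\|\UU(\chi f_{\hl})\|\le\sum_{k=k_0}^K\|\UU h^k_{\Lambda_{k+1}}\|+C\sqrt n\,\omega_K,\qquad\text{where }\sqrt n\,\omega_K\le CR^{-\theta}.
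\end{equation}

We split each link according to the size of $\Delta^*$. Put $A_j=2^{1-j}A$, and define subsets of $\R^m\times\R$ by $B_0=\{\Delta^*>A\}$ and $B_j=\{A_j/2<\Delta^*\le A_j\}$, $j\ge1$. Let $\varepsilon_j$ be the contribution of $B_j$ to $\varepsilon$. The kernel $h^k_\gamma\one_{B_j}$ has norm at most $2A_j$. Its mean squared norm is at most $C\sigma_{jk}^2$, where
\[
\sigma_{0k}^2=A^{2-q}\varepsilon,\qquad \sigma_{jk}^2=\min\{A_j\omega_k,\ A_j^{2-q}\varepsilon_j\}\quad(j\ge1).
\]
Apply Lemma \ref{max} to each piece with $L=2^{\ell_k}$, which is at most $\sqrt n$ for large $n$ since $\theta>1$. As $\sum_k2^{k+\ell_k/2}\le C2^K$ and $\sum_kx_k\le C2^{K/2}$, we obtain
\begin{equation}\label{pieces}
\sum_{k=k_0}^KE\|\UU h^k_{\Lambda_{k+1}}\|\le C\Big(\frac{A2^K}{\sqrt n}+(2^KA^{2-q}\varepsilon)^{1/2}+\sum_{j\ge1}\sum_{k=k_0}^Kx_k\sigma_{jk}\Big).
\end{equation}
The first two terms in the bracket are at most $2/R$ and $(2R^{2q-3}\varepsilon)^{1/2}$.

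For the double sum we may assume $\varepsilon>0$. Put
\[
s=\varepsilon^{-1/(q-1)},\qquad e_j=\frac{\varepsilon_j}{\varepsilon},\qquad \rho_{jk}=\frac{(sA_j)^{q-2}}{x_k^2},\qquad \psi(u)=\min\{u^{1/(2q-4)},u^{-1/2}\}.
\]
By the identity in \eqref{bk},
\[
\sqrt s\,x_k\sigma_{jk}=\min\big\{b_k(\rho_{jk}b_k)^{1/(2q-4)},\ (e_j/\rho_{jk})^{1/2}\big\}\le b_k\psi(\rho_{jk}b_k)+e_j\psi(\rho_{jk}e_j).
\]
The inequality follows on replacing $b_k$ and $e_j$ by the larger of the two. The numbers $\rho_{jk}$ decrease by the factor $2^{q-2}$ with each step in $j$, and by a factor of at least 2 with each step in $k$. The sum of $\psi$ along any sequence of either kind is bounded by a constant depending only on $q$. We sum the first term over $j$ first, and the second over $k$ first. This gives
\[
\sum_{j,k}x_k\sigma_{jk}\le\frac C{\sqrt s}\Big(\sum_kb_k+\sum_je_j\Big)\le C\varepsilon^{1/(2q-2)}.
\]
Together with \eqref{tail}--\eqref{pieces}, this shows that $\limsup_nE\,\one_{\Omega_n}\|\UU f_{\hl}\|\le C/R$. Letting $R\to\infty$ proves \eqref{goal}.

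\medskip\noindent\emph{The case $q=2$, $\omega(d)=O(d)$.} Cover the ball $|\gamma|\le R/\sqrt n$ by balls of radius $\delta/\sqrt n$ whose centres $\gamma_i$ lie in it and whose number does not depend on $n$. By \eqref{bracket},
\[
\sup_{|\gamma|\le R/\sqrt n}\|\UU f_\gamma\|\le\sum_i\big(\|\UU f_{\gamma_i}\|+\|\UU\Delta_{\gamma_i,\delta/\sqrt n}\|\big)+C\delta .
\]
All the kernels on the right are dominated by $2\Delta_{0,(R+\delta)/\sqrt n}$. By \eqref{hoef} and Condition \ref{c3}(b), the sum tends to zero in mean. Since $\delta$ and $R$ are arbitrary, \eqref{goal} follows.

\medskip\noindent\emph{The case $q=2$, $\omega(d)=O(\sqrt d)$, $\hl$ linear.} Let $\mathcal S$ be the range of the covariance matrix of $\alpha(X_1)$, and let $p'$ be its dimension. If $p'=0$, there is nothing to prove. Otherwise take independent $\xi,\xi'$ uniform on the ball of radius $\delta$ about zero in $\mathcal S$, and put $\Lambda=\hl+(\xi+\xi')/n$. When $|\Lambda|\le n^{-1/4}$, \eqref{bracket} gives
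\[
\|\UU f_{\hl}\|\le\|\UU f_\Lambda\|+\|\UU\Delta_{\Lambda,2\delta/n}\|+C\sqrt\delta .
\]
Let $h_\gamma$ be either $f_\gamma$ or $\Delta_{\gamma,2\delta/n}$ for $|\gamma|\le n^{-1/4}$, and zero otherwise. By \eqref{hoef} it suffices to show that $E\|\GG h_\Lambda\|^2\to0$ for each fixed $\delta$.

For large $n$ we have $\|h_\gamma\|\le e_n:=2\|\Delta_{0,2n^{-1/4}}\|$, and $Ee_n^2\to0$. Condition on the unused observations. Apply Lemma \ref{split}, with $Y_i$ the sum of $\alpha$ over $\X_i$ and with $\Psi(w)=\int e_n\,d|F_w^m-F^m|$. Let $H_a$ be the entropy of $Y_1+\cdots+Y_a+\xi$ in $\mathcal S$. The mutual information between $\X_1$ and $W$ is $H_{l+1}-H_l$. The inequalities of Cauchy--Schwarz and Pinsker give
\[
E\Psi(W)=E\big[e_n(\X_1)\,\|\mathcal L(W\mid\X_1)-\mathcal L(W)\|_{L^1}\big]\le\big(2(H_{l+1}-H_l)\,Ee_n^2\big)^{1/2}.
\]
We have $H_a=\frac{p'}2\log a+O(1)$. The upper bound is again the comparison with a normal law. The lower bound follows from the concentration estimate $\sup_yP(|Y_1+\cdots+Y_a-y|\le\delta)=O(a^{-p'/2})$, valid for i.i.d.\ vectors not supported by an affine hyperplane of $\mathcal S$ \cite{ess}. By the data processing inequality, $H_{a+1}-H_a$ is non-increasing in $a$. Thus
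\[
\lfloor l/2\rfloor(H_{l+1}-H_l)\le H_l-H_{\lceil l/2\rceil}=O(1).
\]
Lemma \ref{split} now gives $E\|\GG h_\Lambda\|^2=O(Ee_n^2)\to0$.
\end{proof}

The next theorem shows that neither criterion can be weakened. We write $\bar X$ for the sample mean.

\begin{theorem}\label{nec}
Let $\omega$ be a modulus, and let $m$ and $M$ be arbitrary. In each of the cases below there exist a non-degenerate symmetric distribution on $[-1,1]$, a function $g$ and an estimator that satisfy Conditions \ref{c1}--\ref{c3} with $p=1$, $\lambda=0$, $\mu\equiv0$ and $V_n^*(0)=\bar X^2$, and that have the stated property.
\begin{enumerate}
\item[(i)] If $q\ge2$ and \eqref{I} fails: $\hl=\bar X+o(n^{-1/2})$, and $nV_n(\hl)$ is not bounded in probability.
\item[(ii)] If $q\ge2$ and \eqref{II} fails: $\hl=\bar X$, and $nV_n(\hl)$ is not bounded in probability.
\item[(iii)] If $1\le q<2$: $\hl=\bar X$, and along a subsequence $nV_n(\hl)$ converges to a law other than that in \eqref{limit}.
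\end{enumerate}
Both parts of Condition \ref{c3} hold for every $\bi$ and uniformly in the centre of the ball. In (i) and (ii), $g$ is analytic in $\gamma$.
\end{theorem}

\begin{proof}
We treat (i) and (ii) together. The example is built in stages, each designed for one sample size.

\medskip\noindent\emph{One stage.} A stage consists of an integer $n$ and numbers $a_j>0$, $w_j\ge1/n$, $j=1,\ldots,J$. Put
\[
\iota=\tfrac12,\quad Q_j=16\quad\text{in case (i)};\qquad\qquad \iota=1,\quad Q_j=\lceil16\sqrt{nw_j}\,\rceil\quad\text{in case (ii)}.
\]
Given $\Theta\ge1$, define the frequencies $\nu_j=2\pi\Theta n^\iota Q_1\cdots Q_{j-1}$. We claim that for every $\Theta\ge1$ and $\epsilon\in(0,1)$ there is a stage with $n\ge1/\epsilon$ such that
\begin{gather}
\sum_jw_j\le\epsilon,\qquad\sum_ja_j^qw_j\le\epsilon,\qquad G:=\sum_ja_j\sqrt{w_j}\ge\frac1\epsilon,\label{st1}\\
\sum_ja_jw_j\min(1,\nu_jd)\le\epsilon\,\omega(d)\qquad\text{for all }d>0.\label{st2}
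\end{gather}

First let $q=2$. Take $J\ge\epsilon^{-3}$, $w_j=1/n$ and $a_j=\sqrt{\epsilon n/J}$. Then $Q_j=16$, $G=\sqrt{\epsilon J}$, and \eqref{st1} holds for large $n$. Put $\nu=2\pi\Theta16^Jn^\iota$. The left side of \eqref{st2} is at most $Gn^{-1/2}\min(1,\nu d)$. Since $\omega$ is a modulus,
\[
\omega(d)\ge\omega(1/\nu)\min(1,\nu d)\ge\frac{\omega(n^{-\iota})}{2\pi\Theta16^J}\min(1,\nu d).
\]
Failure of the criterion means that $\sqrt n\,\omega(n^{-\iota})$ is unbounded. So \eqref{st2} holds for arbitrarily large $n$.

Now let $q>2$. Put $\bar c_k=\min(c_k,1)$ and $\bar\omega_k=2^{-\theta k}\bar c_k$; the latter sequence is non-increasing. For a given $K$ let $\ell_k=1$ in case (i) and $\ell_k=K-k+1$ in case (ii), and put $b_k=\bar c_k^{\,\tau}\ell_k^{\tau-1}$. The sums
\begin{equation}\label{window}
\sum_{4\log_2K\le k\le K}b_k
\end{equation}
are unbounded in $K$. To see this, suppose first that $(c_k)$ is unbounded. Since $c_{K-i}\ge2^{-\theta i}c_K$, for suitable $K$ arbitrarily many of the last terms have $\bar c_k=1$, and $\sum_ii^{\tau-1}=\infty$. Suppose next that $(c_k)$ is bounded, so that $\bar c_k\ge c_k/C$. In case (ii) the omitted terms $k<4\log_2K$ contribute $o(1)$. In case (i), for large $K$, the range $[\log_2K,K]$ is covered by the ranges of \eqref{window} for $K$ and for $\lceil4\log_2K\rceil$. So in both cases boundedness of \eqref{window} would imply the criterion.

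From the range of \eqref{window}, discard each $k<K$ with $\bar\omega_{k+1}>\bar\omega_k/2$. Such a $k$ has $b_k\le2^{-(\theta-1)\tau}b_{k+1}$, so the sum decreases by at most a constant factor. Then discard each $k$ with $\bar c_k<2^{k-K}$, which removes a bounded amount. Call the remaining set $\mathcal K$. We can choose $K$ so that both $K$ and $B=\sum_{k\in\mathcal K}b_k$ are as large as we wish.

Let $n=\lceil2^{2\theta K}\rceil$, and let $\eta\in(0,1)$ be a small constant depending only on $q$. For each $k\in\mathcal K$, in increasing order, take $J_k=\lceil\eta2^k/\ell_k\rceil$ consecutive indices $j$. We say that they have level $k$, and for them we set
\[
w_j=\Big(\frac{\bar\omega_k}{b_k}\Big)^2=2^{-2\theta k}(\bar c_k\ell_k)^{2-2\tau},\qquad a_j=\frac{\bar\omega_k}{\sqrt B\,J_kw_j}.
\]
Since $2^{k-K}\le\bar c_k\le1$ and $\theta>1$, we have $1\le\sqrt{nw_j}\le2^{\theta(K-k)+1}\ell_k$. In particular $w_j\ge1/n$, and $\log_2Q_j\le C\ell_k$ in both cases. Using $b_k^{2q-3}=(2^k/\ell_k)^{q-1}\bar\omega_k^{q-2}$, we find that the sums over level $k$ satisfy
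\[
\sum a_jw_j=\frac{\bar\omega_k}{\sqrt B},\qquad \sum a_j\sqrt{w_j}=\frac{b_k}{\sqrt B},\qquad \sum a_j^qw_j\le\frac{\eta^{1-q}b_k}{B^{q/2}},\qquad \sum w_j\le2^{-k}K^2 .
\]
Summing over $k$ gives $G=\sqrt B$, $\sum a_j^qw_j\le\eta^{1-q}B^{1-q/2}$ and $\sum w_j\le2K^{-2}$. So \eqref{st1} holds for large $K$ and $B$.

If $j$ has level $k$, then $2^k\ge K^4$. Hence, for small $\eta$ and large $K$,
\[
\log_2\nu_j\le\log_2(2\pi\Theta n)+C\eta2^k+CK^2\le2^{k-1},
\]
that is, $\nu_j\le d_k^{-1/2}$. Along $\mathcal K$ the numbers $\bar\omega_k$ at least halve at each step. Also $\omega_kd/d_k\le\omega(d)$ for $d<d_k$. Therefore the left side of \eqref{st2} is at most
\[
\frac1{\sqrt B}\Big(\sum_{k\in\mathcal K,\ d_k\le d}\bar\omega_k+\omega(d)\sum_{k\in\mathcal K,\ d_k>d}\sqrt{d_k}\Big)\le\frac{3\,\omega(d)}{\sqrt B}.
\]
This proves the claim.

\medskip\noindent\emph{The distribution and the kernel.} Choose stages $r=1,2,\ldots$ in turn, with sample sizes $n_r$ and sums $G_r$. Let $\Theta_r$ be the product of all the $Q_j$ from earlier stages, and take
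\[
\epsilon_1=\frac14,\qquad\epsilon_{r+1}=\min\Big\{\frac{2^{-r}}{8n_r},\ \frac1{(r+1)(G_1+\cdots+G_r)}\Big\}.
\]
Then $n_r$ increases, $\Theta_r\to\infty$, $G_r\to\infty$, $\sum\epsilon_r<1$, and
\begin{equation}\label{sep}
n_r\sum_{r'>r}\epsilon_{r'}\le2^{-r-2},\qquad\sum_{r'<r}G_{r'}\le G_r/r .
\end{equation}
Number the indices of all stages consecutively as $j=1,2,\ldots$. Put $y_0=1$ and $y_j=y_{j-1}/Q_j$, so that $\nu_j=2\pi n_r^\iota/y_{j-1}$ for $j$ in stage $r$. Let $X_1$ be symmetric with $P(|X_1|=y_j)=w_j$ for $j\ge1$, and with the remaining mass at $\pm1$. Define
\begin{equation}\label{ex}
g(x_1,\ldots,x_m,t;\gamma)=\frac1m\sum_{i=1}^mu_\gamma(x_i),\qquad u_\gamma(x)=x+\sgn(x)\sum_{j\ge1}a_j\sin(\nu_j\gamma)\one\{|x|=y_j\}.
\end{equation}
For each $x$ at most one term of the last sum is non-zero, so $g$ is analytic in $\gamma$. The oscillation of $u_\gamma(\pm y_j)$ over any ball of radius $d$ is at most $2a_j\min(1,\nu_jd)$. Hence \eqref{st2} gives Condition \ref{c3}(a), while \eqref{st1} and dominated convergence give Condition \ref{c3}(b), both with the stated uniformity. By symmetry $\mu\equiv0$. Since $u_0(x)=x$, Condition \ref{c1} holds and $V_n^*(0)=\bar X^2$.

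Let $n=n_r$ and $T_j=\sum_{i\le n}\sgn(X_i)\one\{|X_i|=y_j\}$, so that $ET_j^2=nw_j$ and
\[
nV_n(\gamma)=\Big(\sqrt n\,\bar X+\frac1{\sqrt n}\sum_ja_jT_j\sin(\nu_j\gamma)\Big)^2 .
\]
By \eqref{sep}, the terms of later stages all vanish with probability tending to one. The terms of earlier stages are bounded in total, uniformly in $\gamma$, by a variable with mean at most $G_r/r$. Let $\Xi_r$ be the contribution of stage $r$ to the bracket at $\gamma=\hl$. Then $E\Xi_r^2\le G_r^2$ by Minkowski's inequality. We show below that
\begin{equation}\label{corr}
E\big[T_j\sin(\nu_j\hl)\big]\ge\tfrac1{10}\sqrt{nw_j}\qquad\text{for all $j$ in stage $r$.}
\end{equation}
It follows that $E\Xi_r\ge G_r/10$, and the Cauchy--Schwarz inequality gives $P(\Xi_r>G_r/20)\ge1/400$. The rest of the bracket is $o_p(G_r)$, so $nV_n(\hl)$ is not bounded in probability.

\medskip\noindent\emph{Proof of \eqref{corr} in case (i).} We use the classical nested interval argument for lacunary series. Every interval of length $4\pi/\nu_j$ contains an interval of length $2\pi/(3\nu_j)$ on which $T_j\sin(\nu_j\gamma)\ge|T_j|/2$. Within a stage $\nu_{j+1}=16\nu_j$, so this smaller length exceeds $4\pi/\nu_{j+1}$. Hence some $\gamma\in[\bar X,\bar X+2/(\Theta_r\sqrt n)]$ satisfies the inequality for all $j$ in stage $r$. Let $\hl$ be the smallest such $\gamma$ if $n=n_r$, and let $\hl=\bar X$ for all other $n$. Condition \ref{c2} holds because $\Theta_r\to\infty$. As $nw_j\ge1$, we have $ET_j^4\le4(nw_j)^2$. H\"older's inequality gives $E|T_j|\ge\frac12\sqrt{nw_j}$, and \eqref{corr} follows.

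\medskip\noindent\emph{Proof of \eqref{corr} in case (ii).} Here $\hl=\bar X$. Let $\varphi$ be the characteristic function of $X_1$. By symmetry,
\[
E\big[T_j\sin(\nu_j\bar X)\big]=nw_j\,\sin(2\pi/Q_j)\,\varphi(2\pi/y_{j-1})^{n-1}.
\]
The atoms $y_i$ with $i<j$ are integer multiples of $y_{j-1}$, so they do not contribute to $1-\varphi(2\pi/y_{j-1})$. For $i$ in stage $r$ we have $w_i/Q_i^2\le1/(256n)$ and $Q_i\ge16$. With \eqref{sep}, this gives
\[
1-\varphi(2\pi/y_{j-1})\le\sum_{i\ge j\text{ in stage }r}\frac{2\pi^2w_i}{(Q_j\cdots Q_i)^2}+\frac1{4n}\le\frac{2\pi^2}{255\,n}+\frac1{4n}\le\frac1{2n}.
\]
Thus $\varphi(2\pi/y_{j-1})^{n-1}\ge1/2$. Also $\sin(2\pi/Q_j)\ge4/Q_j\ge4/(17\sqrt{nw_j})$, and \eqref{corr} follows.

\medskip\noindent\emph{Case (iii).} Let $X_1$ be uniform on $[-1,1]$. Put $n_r=16^r$ and $E_r=\{x:1/n_r<|x|\le2/n_r\}$. Let $\psi$ be 1-Lipschitz, equal to 1 on $[2,3]$ and zero outside $[1,4]$. Define $g$ as in \eqref{ex}, now with
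\[
u_\gamma(x)=x+\sgn(x)\sum_{r\ge1}\sqrt{n_r}\,\psi(\sqrt{n_r}\,\gamma)\one_{E_r}(x).
\]
The $r$-th term is supported by $\gamma\in[4^{-r},4^{1-r}]$, and these intervals do not overlap. Hence the mean oscillation over a ball of radius $d\le1$ is at most $2d\le C\omega(d)$. Its $q$-th moment is at most $\sum_rn_r^{q/2-1}\min(1,\sqrt{n_r}\,d)^q$, which tends to zero with $d$. Again $\mu\equiv0$.

For $n=n_r$, the joint characteristic function of $X_1/\sqrt n$ and $\sgn(X_1)\one_{E_r}(X_1)$ at $(s,s')$ is $1+(\cos s'-1-s^2/6+o(1))/n$. So along $n_r$,
\[
nV_n(\bar X)\overset D\to\big(Z+\psi(Z)(\Pi-\Pi')\big)^2,
\]
where $Z$ is normal $N(0,1/3)$, $\Pi$ and $\Pi'$ are Poisson with mean $1/2$, and the three are independent. This limit has mean $EZ^2+E\psi^2(Z)$, whereas the limit in \eqref{limit} is $Z^2$.
\end{proof}

\subsection{U-statistics}

Let $U_n(\gamma)$ be the average of $\langle g_\gamma(X_\bi),g_\gamma(X_\bj)\rangle$ over the pairs $(\bi,\bj)$ whose $2m$ entries are distinct. For $q\ge2$ it has the same thresholds as $V_n$.

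\begin{theorem}\label{ustat}
Under the assumptions of Theorem \ref{suff},
\[
nU_n(\hl)\overset D\to\sum_k(\upsilon_k^*Z_k^2-\upsilon_k).
\]
In the examples of Theorem \ref{nec}(i) and (ii), $nU_n(\hl)$ is not bounded in probability.
\end{theorem}

\begin{proof}
Let $\rho_n=n(n-1)\cdots(n-2m+1)/n^{2m}$, which tends to 1. Both assertions follow once we show that Conditions \ref{c1}--\ref{c3} with $q\ge2$ imply
\begin{equation}\label{uv}
nV_n(\hl)-\rho_n\,nU_n(\hl)=n^{1-2m}{\sum}'\langle g_{\hl}(X_\bi),g_{\hl}(X_\bj)\rangle\overset P\to\sum_k\upsilon_k .
\end{equation}
Here $\sum'$ runs over the $O(n^{2m-1})$ pairs $(\bi,\bj)$ with a repeated entry.

Put $\Delta=\Delta_{0,n^{-1/4}}$. If $|\hl|\le n^{-1/4}$, replacing $\hl$ by $0$ changes a summand by at most
\[
\|\Delta(X_\bi)\|\,\|g_0(X_\bj)\|+\|g_0(X_\bi)\|\,\|\Delta(X_\bj)\|+\|\Delta(X_\bi)\|\,\|\Delta(X_\bj)\|.
\]
The mean of this bound tends to zero uniformly in $\bi$ and $\bj$, so we may make the replacement. The pairs with at most $2m-2$ distinct entries then contribute $O_p(1/n)$. To each pattern with exactly one coincidence we apply the law of large numbers for U-statistics. If the coincidence lies within $\bi$ or within $\bj$, the limit is zero, because $\mu(0)=0$. Each of the $m^2$ other patterns has limit $E\|g^{(1)}(X_1)\|^2$. Since $m^2E\|g^{(1)}(X_1)\|^2=\sum_k\upsilon_k$, this proves \eqref{uv}.
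\end{proof}

\section{Application}

We illustrate Theorems \ref{suff} and \ref{ustat} with tests of the kind considered in \cite{cmo}. Suppose that $v_1(\X)\overset d=v_2(\X)$ under the null hypothesis, where $v_1$ and $v_2$ are homogeneous of degree one, and let $\lambda>0$ be the reciprocal of a scale parameter. Given a function $e(y,t)$, let $g$ be the symmetrization of
\[
e\big(\gamma v_1(x_1,\ldots,x_m),t\big)-e\big(\gamma v_2(x_1,\ldots,x_m),t\big).
\]
Then $\mu\equiv0$. So whenever Theorem \ref{suff} applies, estimating the scale does not change the limit law. Each example below violates one part of Condition 3 of \cite{cmo}.

\subsubsection*{Example 1}

Take $e(y,t)=\cos(ty)$, so that the test compares the real parts of two V-empirical characteristic functions. For the centred Cauchy family we may use $v_1=(x_1+x_2)/2$ and $v_2=x_1$. Assume $0<\int|t|\,dM(t)<\infty$.

Fix $x_2$ and $t\ne0$. Up to a bounded term, $\partial g/\partial\gamma$ at $\gamma=\lambda$ is $x_1$ times a non-zero periodic function of $x_1$. It is therefore not integrable. By Fatou's lemma $\|E\Delta_{\lambda,d}\|/d\to\infty$, so the Lipschitz condition of \cite{cmo} fails. On the other hand,
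\[
E\Delta_{\gamma,d}(\X,t)\le2E\min(2,d|tv_1(\X)|)\le C(d|t|)^{1/2},
\]
and Condition \ref{c3}(b) holds for every $q$ by dominated convergence. Criterion \eqref{I} is satisfied with $\omega(d)=\sqrt d$ and $q=4$. Both limit theorems thus hold for every estimator satisfying Condition \ref{c2}.

Much heavier tails are allowed. Let $v_1$, $v_2$ and the null law be general, let $M$ have compact support, and suppose that $E\log^\beta(2+|v_1(\X)|)<\infty$ for some $\beta>1$. Splitting at $|v_1|=d^{-1/2}$ gives Condition \ref{c3}(a) with $\omega(d)=(\log\frac1d)^{-\beta}$. Criterion \eqref{I} holds once $q$ is so large that $\theta<\beta$.

\subsubsection*{Example 2}

Take $e(y,t)=y\,\one\{y>t\}$, so that the test compares tail means. Assume $X_1\ge0$, $0<EX_1^2<\infty$ and $0\le v_1,v_2\le C(x_1+\cdots+x_m)$. Let $dM(t)=e^{-t}dt$ on $(0,\infty)$, $\lambda=1/EX_1$ and $\hl=1/\bar X$. For $\gamma$ near $\lambda$, small $d$, $|\gamma'-\gamma|\le d$ and $v\ge0$,
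\[
|e(\gamma'v,t)-e(\gamma v,t)|\le dv+Cv\,\one\{|t-\gamma v|\le dv\}.
\]
The set of $t$ in the indicator has $M$-measure at most $Cd$, uniformly in $v$. Hence $E\|\Delta_{\gamma,d}(X_\bi)\|^2\le Cd$ for every $\bi$, and Condition \ref{c3} holds with $q=2$ and $\omega(d)=\sqrt d$. It still holds if $1/\gamma$ is used as the parameter, and then the estimator is $\bar X$, which is linear. By criterion \eqref{II}, both limit theorems hold for every such null law, with or without atoms.

A particular case is the Fr\'echet scale family with known shape $a\in(2,4]$, where $v_1=\max(x_1,x_2)$ and $v_2=2^{1/a}x_1$. For fixed $x_2$ and $t$ we have $g=(1-2^{1/a-1})\gamma x_1+O(1)$ as $x_1\to\infty$. The oscillation therefore has an infinite fourth moment, and the moment condition of \cite{cmo} fails.

\end{document}
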